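# Wavelet Estimation: Sharp Local Minimax Theory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*A regression function is observed at $n$ equidistant points with normal errors of unknown variance. It lies in a Besov ball with $p,q\ge1$ and $\alpha>\max(1/2,1/p)$, within $L_2$-distance $\delta$ of a function called the pivot. Let $R$ be the minimax mean integrated squared error (MISE) when the ball, the pivot, the radius and the variance are known. We construct one wavelet estimator that uses none of them and whose maximal MISE over the neighborhood is $(1+o(1))R$, for every pivot, whenever $1/n\ll R\ll\delta^2$. For $p=q=2$ we find $R$, with its exact constant, at every radius for which $R\gg1/n$. If also $\alpha\ge1$, we show that no estimator has the above property when $R\ll\delta^2$ is relaxed to $R\le c\delta^2$. For the local Besov spaces of Efromovich and Smirnova with $q<\infty$, we extend the attainability of their rate from $p\ge2$ to $p\ge1$ and find the exact price of not knowing the pivot.*

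**Keywords:** Adaptation, Besov ball, Exact constant, Local minimax, Regression.

## 1. Introduction

Suppose that we observe
$$Y_l=f(l/n)+\sigma Z_l,\qquad l=1,\dots,n,\tag{1.1}$$
where the $Z_l$ are independent standard normal and $\sigma>0$ is unknown. Put $\varepsilon=\sigma n^{-1/2}$, and let $\|\cdot\|$ denote the $L_2[0,1]$ norm or the Euclidean norm. For an estimator $\tilde f$ and a class $\mathcal F$ write
$$\mathrm{MISE}(\tilde f,f)=E\|\tilde f-f\|^2,\qquad R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathrm{MISE}(\tilde f,f).$$
Estimators in the infimum may use $\mathcal F$ and $\sigma$.

Fix an orthonormal wavelet basis $\{\psi_{jk}\}$ of $L_2[0,1]$ with coarsest level $j_0\ge2$. The scaling functions are counted as level $j_0-1$, so level $j$ has $m_j=2^{\max(j,j_0)}$ elements. We assume that, for some $C_0$ and $\kappa\in(1/2,1]$, each $\psi_{jk}$ is supported on an interval (modulo 1) of length at most $C_02^{-j}$, each point lies in at most $C_0$ supports of a given level, and
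$$|\psi_{jk}(t)|\le C_02^{j/2},\qquad |\psi_{jk}(t)-\psi_{jk}(t')|\le C_02^{j(\kappa+1/2)}|t-t'|^\kappa .$$
Sufficiently regular Daubechies wavelets, periodized or boundary corrected, qualify.

Let $\theta_j=\theta_j(f)\in\mathbb R^{m_j}$ be the coefficients of $f$ on level $j$. Let $f_{<J}$ and $f_{\ge J}$ be the parts of $f$ on levels $j<J$ and $j\ge J$. The Besov norm and ball are
$$\|f\|_B=\Big(\sum_j\big[2^{j(\alpha+1/2-1/p)}\|\theta_j\|_p\big]^q\Big)^{1/q},\qquad B(Q)=\{f:\|f\|_B\le Q\}.\tag{1.2}$$

The global theory is well understood. The risk $R_n(B(Q))$ has order $n^{-2\alpha/(2\alpha+1)}$ (Donoho and Johnstone 1998), and in the white noise model the estimator of Zhang (2005) attains the exact minimax constant over all Besov balls. A fixed function can be estimated faster; see Brown, Low and Zhao (1997) and Zhang (2005). Zhang also remarks, in his Section 3.6, that on subclasses of a ball his estimator may miss the minimax constant.

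Efromovich and Smirnova (2014) quantified the faster convergence by a local minimax. They keep the coarse coefficients of a pivot $f_0$ fixed and let the others vary subject to $\|f\|_B\le\|f_0\|_B$. Their rate is $\lambda_n^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}$ with $\lambda_n\to0$, and they attain it up to a constant factor for $p\ge2$ and $\alpha>1/2$.

Other local results are available. Golubev (1991) gave sharp lower bounds for Sobolev perturbations of a fixed function. Wei, Fang and Wainwright (2018) found location-dependent rates in an ellipsoid under regularity conditions. Zhou (2026) found rates for a Hölder ball intersected with a ball around a known predictor. For a known bounded convex set, Neykov (2023) expressed the minimax rate through local entropy. The last three results hold up to constant factors.

This paper asks the following question. If a statistician is told that $f\in B(Q)$ and $\|f-f_0\|\le\delta$, how much is this information worth? Such a neighborhood has in general none of the symmetry on which the global theory rests. We show that for $p,q\ge1$ and $\alpha>\max(1/2,1/p)$ the information is asymptotically worth nothing, even in the constant, provided that the local minimax risk is of larger order than $1/n$ and of smaller order than $\delta^2$. Section 2 presents this result for a wider family of classes. Section 3 applies it to Besov balls, evaluates the local risk in several cases, and shows that the restriction on $\delta$ cannot be removed. Section 4 contains the proofs.

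## 2. Local Minimax Theory

Fix $s\in(1/2,\kappa)$ and $M<\infty$, and put $\|f\|_{(s)}^2=\sum_j2^{2js}\|\theta_j\|^2$. We call $\mathcal K\subset\{f:\|f\|_{(s)}\le M\}$ a *symmetric class* if it is convex and invariant under permutations and sign changes of the coefficients within any one level. Functions are identified with their uniformly convergent wavelet series. For a pivot $f_0\in\mathcal K$, an integer $J\ge j_0-1$ and $0<\delta\le\infty$, define the *local class*
$$\mathcal F=\mathcal F(f_0,\mathcal K,J,\delta)=\{f\in\mathcal K:\ f_{<J}=(f_0)_{<J},\ \|f-f_0\|\le\delta\}.\tag{2.1}$$

Some comments on this definition are in order. Every ball (1.2) with $1\le p,q\le\infty$ and $\alpha>\max(1/2,1/p)$ is a symmetric class for suitable $s$ and $M$, because $\|\theta_j\|\le C2^{-j(\alpha-(1/p-1/2)_+)}\|f\|_B$. Intersections of such balls are also symmetric classes. For $J=j_0-1$ no level is frozen and (2.1) is an ordinary neighborhood. For $\delta=\infty$ and $\mathcal K=B(\|f_0\|_B)$ it is the class of Efromovich and Smirnova. The pivot is arbitrary, and $f_0,\mathcal K,J,\delta$ may all change with $n$.

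Let $N=2^{J_n}$ be the largest power of two not exceeding $n/\log^4n$. Let $\theta_{j(1)}\ge\theta_{j(2)}\ge\cdots$ be the ordered absolute values of the coordinates of $\theta_j$, and set
$$\Lambda_{nJ}(f)=\sum_{J\le j<J_n}\sum_{i=1}^{m_j}\min\{\theta_{j(i)}^2,\ 2\varepsilon^2\log(em_j/i)\}.\tag{2.2}$$
Functionals of this type appear in Birgé and Massart (2001) and Abramovich et al. (2006).

**Theorem 2.1** (Lower Bound for a Local Class). *There are $c>0$ and $n_0$, depending only on $s,M,\sigma$ and the basis, such that for $n\ge n_0$ and every class (2.1),*
$$R_n(\mathcal F)\ge c\min\Big\{\delta^2,\ \sup_{f\in\mathcal F}\Lambda_{nJ}(f)\Big\}.\tag{2.3}$$

We now define the estimator. Let $\Psi$ be the $n\times N$ matrix with entries $n^{1/2}\int_{(l-1)/n}^{l/n}\psi_{jk}(t)dt$, $j<J_n$. The matrix $\Gamma=\Psi^\top\Psi$ is invertible for large $n$. Set
$$X=n^{-1/2}\Gamma^{-1/2}\Psi^\top Y,\qquad \hat\sigma^2=\frac{\|Y\|^2-n\|X\|^2}{n-N},\qquad\hat\varepsilon=\hat\sigma n^{-1/2}.\tag{2.4}$$

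For a level $j\ge j_0$ put $v=j^{1/2}$ and $\ell=\lfloor\log_2j\rfloor$. Consider the following rules $d:\mathbb R\to\mathbb R$, applied coordinatewise, with weights $\pi_d$ that sum to one.

(a) The rule $d=0$, with weight $1-2j^{-2}$.

(b) Soft thresholding at $[2i(1+1/v)]^{1/2}$, $i=1,\dots,j$, each with weight $j^{-3}$.

(c) The rules $d(y)=y+g(y)$, where $g$ vanishes outside $[-\ell,\ell)$, is constant on each interval $[i2^{-\ell},(i+1)2^{-\ell})$, and takes values in $2^{-\ell}\mathbb Z\cap[-\ell,\ell]$. They share the weight $j^{-2}$ equally.

Given $x\in\mathbb R^{m_j}$ and an auxiliary standard normal vector $w$, put $x'=x+v^{-1/2}w$ and $x''=x-v^{1/2}w$. Define
$$T_j(x)=E_w\sum_dW_d\,d(x'),\qquad W_d\propto\pi_d\exp\Big\{-\frac{\|x''-d(x')\|^2}{4(1+v)}\Big\},\quad\sum_dW_d=1,\tag{2.5}$$
and let $T_{j_0-1}(x)=x$. The estimator is
$$\hat f=\sum_{j<J_n}\sum_k\hat\varepsilon\,[T_j(X_j/\hat\varepsilon)]_k\,\psi_{jk}.\tag{2.6}$$

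It depends only on the data, and it is designed for theory rather than speed. Its ingredients are familiar. Rules (c) implement the compound decision idea of Robbins (1951), as in Zhang (2005). Adaptive soft thresholding of sparse vectors is studied by Jiang and Zhang (2013). The splitting of $x$ is taken from Nemirovski (2000), and the weights from Leung and Barron (2006) and Dalalyan and Tsybakov (2008).

**Theorem 2.2** (Sharp Upper Bound). *For each $\eta\in(0,1)$ there are $c>0$, $C$ and $n_0$, depending only on $\eta,s,M,\sigma$ and the basis, such that the following holds for $n\ge n_0$ and every class (2.1). For all $f\in\mathcal F$,*
$$\mathrm{MISE}(\hat f,f)\le C[\Lambda_{nJ}(f)+2^J/n].\tag{2.7}$$
*If $R_n(\mathcal F)\le c\delta^2$, then*
$$\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f,f)\le(1+\eta)\big[R_n(\mathcal F)+\varepsilon^22^J\big]+C/n.\tag{2.8}$$

Consider ordinary neighborhoods, that is, $J=j_0-1$. Estimating $f$ by $f_0$ gives $R_n(\mathcal F)\le\delta^2$. Hence, up to an additive $O(1/n)$, the right side of (2.3) is the order of the local risk for every pivot and radius. Further, by (2.8),
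$$\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f,f)=(1+o(1))R_n(\mathcal F)\quad\text{whenever}\quad n^{-1}\ll R_n(\mathcal F)\ll\delta^2.\tag{2.9}$$
So, above the parametric rate, either the pivot itself is a rate-optimal estimate, or an estimator ignorant of the pivot is optimal with the exact constant. For $\delta=\infty$ and $\mathcal K=B(Q)$, (2.9) is the regression counterpart of Zhang's theorem. The new content concerns finite radii.

Theorem 2.2 also describes the risk at a single function. Let $\|f\|_{(s)}\le M$. Take $f_0=f$, $J=j_0-1$, the smallest symmetric class $\mathcal K$ containing $f$, and $\delta^2=\mathrm{MISE}(\hat f,f)/c$. Whether or not $R_n(\mathcal F)\le c\delta^2$, we get
$$\mathrm{MISE}(\hat f,f)\le(1+\eta)R_n(\mathcal F)+C/n.$$
This is an analog of the Hájek–Le Cam local minimax theorem. Up to the factor $1+\eta$ and the term $C/n$, no estimator can improve on the risk of $\hat f$ at $f$ throughout a neighborhood whose radius is comparable with the estimation error.

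## 3. Application: Besov Balls

In this section $1\le p\le\infty$, $1\le q<\infty$ and $\alpha>\max(1/2,1/p)$. These parameters and $Q>0$ are fixed. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from $0$ and $\infty$.

We begin with the class of Efromovich and Smirnova,
$$\mathcal B_J(f_0)=\{f:\ f_{<J}=(f_0)_{<J},\ \|f\|_B\le\|f_0\|_B\}.$$
Their sequence is $\lambda_n=\|(f_0)_{\ge J}\|_B^2$, with $J$ chosen to balance $n\lambda_n$ against $2^{J(2\alpha+1)}$. Let $\mathcal N_n$ be the set of pivots $f_1$ that agree with $f_0$ on the levels $j\ge J$ and satisfy $\|f_1-f_0\|_B\le\lambda_n^{1/5}$. The classes $\mathcal B_J(f_1)$, $f_1\in\mathcal N_n$, are translates of each other, so they have the same minimax risk.

**Theorem 3.1** (Price of an Unknown Pivot). *Fix $f_0$ with $\|f_0\|_B<\infty$. Suppose that $J=J(n)\to\infty$ and $n\lambda_n\asymp2^{J(2\alpha+1)}$. Then*
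$$R_n(\mathcal B_J(f_0))\asymp2^J/n\asymp\lambda_n^{1/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}.\tag{3.1}$$
*Moreover, with $\mathcal B^*=\bigcup_{f_1\in\mathcal N_n}\mathcal B_J(f_1)$,*
$$\sup_{f\in\mathcal B^*}\mathrm{MISE}(\hat f,f)\sim R_n(\mathcal B^*)\sim R_n(\mathcal B_J(f_0))+\sigma^22^J/n.\tag{3.2}$$

Thus the rate of Efromovich and Smirnova is attained for all $p\ge1$. An estimator that must serve all pivots in the shrinking set $\mathcal N_n$ pays exactly $\sigma^22^J/n$ to first order, and $\hat f$ pays no more.

Next consider neighborhoods in $L_u$, $1\le u\le\infty$. For $f_0\in B(Q)$ put
$$\mathcal U=\mathcal U(f_0,\delta)=\{f\in B(Q):\|f-f_0\|_u\le\delta\},\qquad \rho(\delta)^q=Q^q-\inf\{\|g\|_B^q:\|g-f_0\|_u\le\delta\}.\tag{3.3}$$
The quantity $\rho(\delta)$ measures how much of the Besov norm can be released by moving a distance $\delta$ from the pivot. Let $\gamma=\alpha-(1/p-1/u)_+$.

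**Theorem 3.2** (Equivalent Radius). *Consider any sequence of pivots in $B(Q)$ and radii $\delta_n$, and write $\rho=\rho(\delta_n)$. If*
$$n\rho^2\to\infty\quad\text{and}\quad\rho\,(n\rho^2)^{-\gamma/(2\alpha+1)}=o(\delta_n),\tag{3.4}$$
*then*
$$R_n(\mathcal U)\sim\sup_{f\in\mathcal U}\mathrm{MISE}(\hat f,f)\sim R_n(B(\rho))\asymp\rho^{2/(2\alpha+1)}n^{-2\alpha/(2\alpha+1)}.\tag{3.5}$$

So the local problem has the same asymptotic risk as the global problem for a smaller ball. If $f_0$ is fixed and $\|f_0\|_B=Q$, then $\rho(\delta)\to0$ as $\delta\to0$ by Fatou's lemma, and the local rate is faster than the classical one. The case $u=\infty$ covers the uniform neighborhoods that motivated Efromovich and Smirnova. For $u=2\le p$, the second condition in (3.4) says that $R_n(B(\rho))=o(\delta_n^2)$.

It remains to examine radii for which the risk is comparable with $\delta^2$. Let $p=q=u=2$ and $a_j=2^{j\alpha}$. For $0<\delta<\infty$ define
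$$P_n(f_0,\delta)=\inf_{\substack{\mu,\nu\ge0\\ \mu+\nu>0}}\Big\{\mu Q^2+\nu\delta^2-\sum_j\frac{\mu\nu a_j^2\|\theta_j(f_0)\|^2}{\mu a_j^2+\nu}+\varepsilon^2\sum_jm_j\Big(1-\sqrt{\mu a_j^2+\nu}\Big)_+^2\Big\}.\tag{3.6}$$
The restriction $\nu=0$ gives the global bound of Pinsker (1980).

**Theorem 3.3** (All Radii). *Let $p=q=u=2$.*

*(i) For each $\eta>0$ there is $C$ such that, for all large $n$, uniformly in $f_0\in B(Q)$ and $0<\delta<\infty$,*
$$|R_n(\mathcal U(f_0,\delta))-P_n(f_0,\delta)|\le\eta P_n(f_0,\delta)+C/n.$$

*(ii) Let $\alpha\ge1$, $a>0$ and $\delta_n^2=aR_n(B(Q))$. There is $c_a>0$ such that, for all large $n$ and every estimator $\tilde f$, some pivot $f_0\in B(Q)$ satisfies*
$$\sup_{f\in\mathcal U(f_0,\delta_n)}\mathrm{MISE}(\tilde f,f)\ge R_n(\mathcal U(f_0,\delta_n))+c_aR_n(B(Q)).$$

In (ii) we have $R_n(\mathcal U)\le\delta_n^2/a$ with $a$ arbitrarily large. Therefore no estimator satisfies (2.8) for all $\eta$ with one fixed $c$, even within a single Besov ball.

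## 4. Proofs

Below $c$ and $C$ are generic positive constants and $z$ is a standard normal variable or vector. The main step is Lemma 4.1. For any coefficient vector it finds a prior that matches the risk of $T_j$ and moves the vector by no more than a multiple of the estimation error.

For a bounded random vector $h$, let $b(h,\tau)$ be the Bayes risk of estimating $h$ from $h+\tau z$. It is additive over independent blocks and is at most $\min(E\|h\|^2,\tau^2\dim h)$. Rescaling the data and adding noise gives
$$b(\lambda h,\tau')\ge\lambda^2b(h,\tau)\ \text{ if }\tau'\ge\lambda\tau,\qquad R_n(g+\lambda\mathcal S)\le\lambda^2R_n(\mathcal S)\ \text{ if }\lambda\ge1.\tag{4.1}$$
We use four standard priors.

**(P1)** If $h=\pm\mu$ with equal probabilities, then $b(h,1)=\mu^2[1-E\tanh^2(\mu(h+z))]\ge\mu^2(1-\mu^2-\mu^4)$.

**(P2)** Let $h$ have density $L^{-1}\cos^2(\pi t/(2L))$ on $[-L,L]$. Its Fisher information is $\pi^2/L^2$, so the van Trees inequality (Gill and Levit 1995) gives $b(h,\tau)\ge(\tau^{-2}+\pi^2L^{-2})^{-1}$.

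**(P3)** Let $h\in\mathbb R^D$ equal $a$ at a uniformly chosen position $I$ and zero elsewhere. For fixed $\xi\in(0,1)$, all large $D$ and $0\le a\le(1-\xi)\sqrt{2\log D}$, we have $b(h,1)\ge(1-\xi)a^2$.

To see this, let $x=h+z$ and let $p_i$ be the posterior probability of position $i$. Then $b(h,1)=a^2(1-Ep_I)$. Since $p_i$ is monotone in $x_i$, we have $p_I\le1/\#\{i:x_i\ge x_I\}$. With $t=(1-\xi/2)\sqrt{2\log D}$ it follows that
$$Ep_I\le P(z>t-a)+[D\,P(z>t)]^{-1}\to0 .$$

**(P4)** If $h$ is uniform on the sphere of radius $r$ in $\mathbb R^D$, $D\ge2$, then $b(h,1)\ge(D-1)r^2/(D-1+r^2)$.

Indeed, let $x=h+z$ and $\zeta=x-r^{-2}\langle x,h\rangle h-(D-1)r^{-2}h$. The posterior density is proportional to $e^{\langle x,h\rangle}$, and the divergence theorem on the sphere gives $E(\zeta\mid x)=0$. So $E\langle\tilde h-h,\zeta\rangle=D-1$ for any bounded estimator $\tilde h$. Also $E\|\zeta\|^2=D-1+(D-1)^2r^{-2}$. The Cauchy–Schwarz inequality gives the claim.

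For $\theta\in\mathbb R^m$ let $H(\theta)$ be the convex hull of its signed permutations. This set contains every vector whose ordered absolute values are dominated by those of $\theta$. It is also stable under replacing a pair of coordinates $(y,0)$ by $(y-y',y')$, $0\le y'\le y$. Put
$$\Lambda(\theta)=\sum_{i=1}^m\min\{\theta_{(i)}^2,2\log(em/i)\},\qquad S(\theta)=\sum_{i=1}^m\min(\theta_i^2,1).$$
Then $S\le\Lambda\le4m$ and $\Lambda\le2\log(em)S$.

**Lemma 4.1.** *For each $\eta\in(0,1)$ there is $A$ with the following property. For every level $j$ and $\theta\in\mathbb R^{m_j}$ there is a random vector $\vartheta\in H(\theta)$ such that, with $b=b(\vartheta,1)$,*
$$\|\vartheta-\theta\|^2\le Ab\ \text{ a.s.},\qquad A^{-1}\Lambda(\theta)\le b\le A\Lambda(\theta),\tag{4.2}$$
$$E\|T_j(\theta+z)-\theta\|^2\le(1+\eta)b+Aj^{-3/2}.\tag{4.3}$$

*Proof.* Write $m=m_j$ and $x=\theta+z$.

*Step 1: an oracle inequality.* Let $j\ge j_0$. The vectors $x'$ and $x''$ are independent with mean $\theta$ and coordinate variances $1+1/v$ and $1+v$. Condition on $x'$, and put $u_d=d(x')$ and $\bar u=\sum W_du_d$. The divergence of $\bar u$ in $x''$ is $[2(1+v)]^{-1}\sum W_d\|u_d-\bar u\|^2$. Stein's identity therefore gives
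$$E\|\bar u-\theta\|^2=E\sum_dW_d\|x''-u_d\|^2-m(1+v).$$
By the Gibbs variational formula, the last sum is at most $\|x''-u_d\|^2+4(1+v)\log(1/\pi_d)$ for each $d$. Jensen's inequality yields
$$E\|T_j(x)-\theta\|^2\le\min_d\big\{E\|d(x')-\theta\|^2+4(1+v)\log(1/\pi_d)\big\}.\tag{4.4}$$
The penalty in (4.4) is at most $32j^{-3/2}$ for rule (a). It is $12(1+v)\log j$ for rules (b) and $O(j^{3/2}\log^2j)$ for rules (c).

*Step 2: a two-point prior.* Independently for each $i$, either keep $\theta_i$ or reduce its absolute value by $\min(|\theta_i|,1)$, with equal probabilities. By (P1),
$$S/8\le b\le S,\qquad\|\vartheta-\theta\|^2\le S.\tag{4.5}$$
The identity is among the rules (c), so the risk of $T_j$ is bounded in $\theta$ for each $j$. Hence this prior proves the lemma for any finite set of levels. From now on $j$ exceeds a threshold that depends only on $\eta$.

*Step 3: sparse levels.* Put $\xi=\eta/12$. Let $\beta\in(0,\xi)$ be a small constant depending on $\xi$, and suppose that $S\le\beta^2m$.

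Let $k$ be the largest index with $\theta_{(k)}^2\ge2\log(em/k)$. If there is none, rule (a) has risk $\|\theta\|^2=\Lambda$. Otherwise $k\le\beta^2m$ and
$$\Lambda\ge2k\log(em/k)+\sum_{i>k}\theta_{(i)}^2\ge j.$$
In unit noise, soft thresholding at $t$ has risk at most $e^{-t^2/2}+\min(\mu^2,1+t^2)$ at the mean $\mu$. Indeed, the risk is at most $e^{-t^2/2}$ at zero, its derivative $2\mu P(|\mu+z|\le t)$ lies in $[0,2\mu]$ for $\mu\ge0$, and its limit is $1+t^2$. So the rule (b) with index $\lceil\log(m/k)\rceil$ has risk at most
$$(1+1/v)[2k+2k\log(em/k)]+\sum_{i>k}\theta_{(i)}^2 .$$
For small $\beta$ and large $j$, (4.4) gives in both cases
$$E\|T_j(x)-\theta\|^2\le(1+2\xi)\Lambda+32j^{-3/2}.\tag{4.6}$$

To construct the prior we may assume that $\theta_i=\theta_{(i)}$. Let $k_0=\lceil\beta m\rceil\le2\beta m$. For $i>k_0$ we have $\theta_i^2\le\beta$, because $i\min(\theta_i^2,1)\le S$. For $i\le k_0$ put
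$$D_i=\lfloor(m/i)^{1-\xi}\rfloor,\qquad y_i=\min\{\theta_i,(1-\xi)\sqrt{2\log D_i}\}.$$
Take $\beta$ so small that (P3) applies to every $D_i$, that $\log D_i\ge(1-2\xi)\log(em/i)$, and that
$$\sum_{i\le k_0}D_i\le m(2\beta)^\xi/\xi\le\xi(m-k_0).$$

Set the last $\sum D_i$ coordinates to zero and split them into blocks of sizes $D_i$. These coordinates carried at most the fraction $\xi$ of $\sum_{i>k_0}\theta_i^2$. For each $i\le k_0$, subtract $y_i$ from $\theta_i$ and place it at a uniformly chosen position in block $i$. Give random signs to the remaining coordinates with $i>k_0$. All choices are independent. Independent spike priors are classical (see, e.g., Su and Candès 2016). The point here is that only the part $y_i$ of a large coefficient is moved.

The resulting $\vartheta$ lies in $H(\theta)$ and satisfies
$$\|\vartheta-\theta\|^2\le3\sum_{i\le k_0}y_i^2+4\sum_{i>k_0}\theta_i^2\le4\Lambda.$$
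In particular $b\le4\Lambda$. By (P3) and (P1),
$$b\ge(1-\xi)\sum_{i\le k_0}y_i^2+(1-2\beta)(1-\xi)\sum_{i>k_0}\theta_i^2\ge(1-5\xi)\Lambda.$$
With (4.6) this proves (4.2) and (4.3).

*Step 4: dense levels.* Suppose that $S>\beta^2m$, and now put $\xi=\eta\beta^2/56$. Choose an integer $L$ with $4E[z^2I(|z|\ge L)]\le\xi$ and $\pi^2/L^2\le\xi$. Let $K=\lceil(1+L)^2/\xi\rceil$ and $k=\lceil m/K\rceil\le2m/K$.

Among the intervals $(2Li,2L(i+1)]$, $i=1,\dots,K$, there is one, say $(a,a+2L]$, that contains at most $m/K$ of the $|\theta_i|$. Put
$$I_0=\{i:|\theta_i|\le a\},\qquad I_1=\{i:|\theta_i|>a+2L\}.$$
In $(\theta_i)_{i\in I_0}$ replace the $k$ entries of largest absolute value by zero, or all entries if $|I_0|\le k$. Let $G$ be the empirical distribution of the result, or the point mass at zero if $I_0$ is empty. Let $d_G$ and $b_G$ be the Bayes rule and Bayes risk for $G$ in unit noise. The derivative of $d_G$ is the posterior variance, so it lies in $[0,a^2]$.

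For $y\in[-a-L,a+L)$ let $d^*(y)$ be the point of $[y-L,y+L]$ nearest to $d_G(y)$. Elsewhere let $d^*(y)=y$. Consider the loss of $d^*(\mu+z)$ as an estimate of $\mu$. It is always at most $(|z|+L)^2$. Hence its expectation is at most $(1+L)^2$, and on $\{|z|\ge L\}$ it is at most $4z^2$. On $\{|z|<L\}$ it is at most the loss of $d_G$ if $|\mu|\le a$, and it equals $z^2$ if $|\mu|>a+2L$. Therefore
$$E\|d^*(x)-\theta\|^2\le|I_0|b_G+|I_1|+\xi m+(k+m/K)(1+L)^2\le|I_0|b_G+|I_1|+4\xi m.$$

The function $d^*(y)-y$ is bounded by $L$ and has Lipschitz constant at most $1+a^2$ on $[-a-L,a+L)$. This interval has integer endpoints and $a\le2LK$. So for large $j$ some rule (c) with $|g|\le L$ is uniformly within $(2+a^2)2^{-\ell}$ of $d^*$. Changing the noise variance from $1$ to $1+1/v$ alters the risk per coordinate by at most $\int(|y|+L)^2|\varphi_{1+1/v}(y)-\varphi_1(y)|dy=o(1)$, where $\varphi_t$ is the $N(0,t)$ density. These errors are uniform in $\theta$, and (4.4) gives
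$$E\|T_j(x)-\theta\|^2\le|I_0|b_G+|I_1|+5\xi m.\tag{4.7}$$

Now we construct the prior. Draw $\vartheta_i$, $i\in I_0$, independently from $G$, and condition on the event
$$\mathcal E=\big\{\#\{i\in I_0:|\vartheta_i|>t\}\le\#\{i\in I_0:|\theta_i|>t\}\ \text{ for all }t\ge0\big\}.$$
For a given $t$, either $G(|y|>t)=0$ and the first count is zero, or the second count equals $|I_0|G(|y|>t)+k$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) thus gives $P(\mathcal E^c)\le2e^{-2k^2/|I_0|}\le2e^{-2m/K^2}$. Estimators may be restricted to $[-a,a]$ in each coordinate. So the conditioned prior has Bayes risk at least $|I_0|b_G-8a^2me^{-2m/K^2}$.

For $i\in I_1$, independently reduce $|\theta_i|$ by $L+U_i$, where $U_i$ has the density in (P2). Leave the other coordinates unchanged. Then $\vartheta\in H(\theta)$ and $\|\vartheta-\theta\|^2\le16L^2K^2m$, and for large $j$,
$$b\ge|I_0|b_G+|I_1|-2\xi m.$$

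Of this prior and the prior of Step 2, keep the one with the larger Bayes risk. Then $\beta^2m/8\le b\le m$, which together with $\beta^2m\le\Lambda\le4m$ gives (4.2). By (4.7), the risk of $T_j$ is at most $b+7\xi m\le(1+\eta)b$. The lemma is proved.

The next lemma connects regression with the sequence model, in the spirit of Brown and Low (1996). Let $V$ be the span of the levels $j<J_n$, identified with $\mathbb R^N$. Put $\omega=1/\log n$ and $\varepsilon_1=\varepsilon/(1+\omega)$.

**Lemma 4.2.** *The following statements hold for large $n$, uniformly over $\|f\|_{(s)}\le M$.*

*(i) If $h$ is a bounded random element of $V$ and $g+h\in\mathcal S$ a.s., then $R_n(\mathcal S)\ge b(h,\varepsilon_1)$.*

*(ii) $X\sim N(\theta+\Delta,\varepsilon^2I_N)$, where $\theta=(\theta_j)_{j<J_n}$ and $\|\Delta\|\le Cn^{-s}$. Also $\|f_{\ge J_n}\|^2=o(1/n)$.*

*(iii) There is $\varepsilon'$, depending on $f$, with $|\varepsilon'/\varepsilon-1|\le\omega$ and*
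$$\mathrm{MISE}(\hat f,f)\le(1+C\omega)\sum_{j<J_n}E\|\varepsilon'T_j(\theta_j/\varepsilon'+z)-\theta_j\|^2+C/n.$$

*Proof.* Let $\bar f$ equal $f(l/n)$ on $((l-1)/n,l/n]$, and let $f^j$ be the part of $f$ on level $j$. If $2^j\le n$, the Hölder condition and the bounded overlap give $\|f^j-\bar f^j\|\le C(2^j/n)^\kappa\|\theta_j\|$. If $2^j>n$, each support contains a bounded number of design points, so $\|f^j-\bar f^j\|\le C(2^j/n)^{1/2}\|\theta_j\|$. Since $1/2<s<\kappa$, summation gives
$$\|f-\bar f\|\le Cn^{-s}\|f\|_{(s)}.\tag{4.8}$$
In particular, $\|h-\bar h\|\le C(N/n)^s\|h\|\le\omega\|h\|$ for $h\in V$.

(i) The sampling map $\mathsf S:h\mapsto(h(l/n))_{l\le n}$ has norm at most $n^{1/2}(1+\omega)$ on $V$. So $\mathsf S(h+\varepsilon_1z)$ has noise covariance at most $\sigma^2I_n$. Adding the values of $g$ and suitable independent normal noise reproduces (1.1) with $f=g+h$. Thus any estimator in (1.1) yields an estimator of $h$ from $h+\varepsilon_1z$ with no larger Bayes risk.

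(ii) Let $\Pi$ and $\Pi_V$ be the orthogonal projections onto the step functions of the design and onto $V$. Then $\Gamma=\Pi_V\Pi$ on $V$, and its spectrum lies in $[1-\omega^2,1]$. The vector $X$ has covariance $\varepsilon^2I_N$ and mean $\Gamma^{-1/2}\Pi_V\bar f$. With $f_V=\Pi_Vf$,
$$\Delta=\Gamma^{-1/2}\Pi_V(\bar f-f)+(\Gamma^{-1/2}-I)f_V.$$
Since $t^{-1/2}-1\le1-t$ on $[1/2,1]$, the second term has norm at most $\|(I-\Gamma)f_V\|\le\|f_V-\Pi f_V\|$. Both terms are $O(n^{-s})$ by (4.8). Finally, $\|f_{\ge J_n}\|^2\le M^2N^{-2s}=o(1/n)$.

(iii) The variable $(n-N)\hat\sigma^2/\sigma^2$ is independent of $X$. It is chi-squared with $n-N$ degrees of freedom and noncentrality at most $n\|\bar f-f_V\|^2/\sigma^2=o(1)$. Write $X=\theta+\Delta+\varepsilon z$, $r=\varepsilon^2/\hat\varepsilon^2$ and $y=\Delta/\varepsilon$. Outside an event of probability $O(n^{-4})$,
$$|r-1|\le C\sqrt{n^{-1}\log n},\qquad\big|\|z\|^2-N\big|\le C\sqrt{N\log n},\qquad|\langle z,y\rangle|\le C\|y\|\sqrt{\log n}.$$
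Given $\hat\sigma$, the log-likelihood ratio of $N(\theta+\Delta,\varepsilon^2I_N)$ to $N(\theta,\hat\varepsilon^2I_N)$ at $X$ equals
$$\tfrac N2(r-1-\log r)+\tfrac12(r-1)(\|z\|^2-N)+r\langle z,y\rangle+\tfrac r2\|y\|^2 .$$
Under the three displayed bounds this is at most $C\omega$. On that event we change the measure. The expected loss on $V$ is then at most $e^{C\omega}$ times the supremum, over $|\varepsilon'/\varepsilon-1|\le\omega$, of the sum in (iii). Choose $\varepsilon'$ that attains this supremum within $1/n$.

For the exceptional event, note that $|[T_j(x)]_k|\le|x_k|+1+\ell$, so $\|\hat f\|\le\|X\|+\hat\sigma$. The loss therefore has a bounded second moment, and this event contributes $O(n^{-2})$. The lemma is proved.

**Lemma 4.3.** *For each $\eta\in(0,1)$ there are $A,C,n_0$ with the following property. For $n\ge n_0$, $\|f\|_{(s)}\le M$ and $J\ge j_0-1$, there are a number $b\ge0$ and a random $h\in V$ such that $h_{<J}=0$, $f+h$ belongs to every symmetric class containing $f$, and*
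$$\|h\|^2\le Ab,\qquad b(h,\varepsilon_1)\ge b,\qquad A^{-1}\Lambda_{nJ}(f)\le b\le A\Lambda_{nJ}(f),$$
$$\mathrm{MISE}(\hat f,f)\le(1+\eta)(b+\varepsilon^22^J)+C/n.\tag{4.9}$$

*Proof.* Take $\varepsilon'$ from Lemma 4.2. Apply Lemma 4.1 with $\eta/2$ to each $\theta_j/\varepsilon'$, and obtain independent $\vartheta_j$ with Bayes risks $b_j$. Put $\lambda=(1+\omega)^{-2}$ and
$$\theta_j(h)=\lambda(\varepsilon'\vartheta_j-\theta_j)\ \text{ for }J\le j<J_n,\qquad b=(\lambda\varepsilon')^2\sum_{J\le j<J_n}b_j.$$
The other coefficients of $h$ are zero. Membership follows from convexity and invariance, one level at a time. The bound $b(h,\varepsilon_1)\ge b$ follows from (4.1), because $\varepsilon_1\ge\lambda\varepsilon'$. The remaining bounds on $h$ and $b$ follow from (4.2). To get (4.9), sum (4.3) over the levels in Lemma 4.2(iii), using $b_j\le m_j$ for $j<J$. The lemma is proved.

*Proof of Theorems 2.1 and 2.2.* Fix $f\in\mathcal F$ and take $h$ and $b$ from Lemma 4.3. Put $\lambda=\min\{1,\eta\delta/\sqrt{Ab}\}$, with $\lambda=1$ if $b=0$. By convexity of $\mathcal K$,
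$$f+\lambda h\in\mathcal F(f_0,\mathcal K,J,(1+\eta)\delta)\subset f_0+(1+\eta)(\mathcal F-f_0).$$
Lemma 4.2(i) and (4.1) give
$$(1+\eta)^2R_n(\mathcal F)\ge b(\lambda h,\varepsilon_1)\ge\lambda^2b=\min\{b,\eta^2\delta^2/A\}.\tag{4.10}$$
With $\eta=1/2$ and $b\ge\Lambda_{nJ}(f)/A$, this proves (2.3). Inequality (2.7) follows from (4.9) and $b\le A\Lambda_{nJ}(f)$.

If $R_n(\mathcal F)\le\eta^2\delta^2/(8A)$, then (4.10) forces $b\le(1+\eta)^2R_n(\mathcal F)$. Substituting in (4.9) gives (2.8) with $(1+\eta)^3$ in place of $1+\eta$. Since $\eta$ is arbitrary, both theorems are proved.

Two consequences will be used below. Let $\mathcal T_J(t)=\{f\in B(t):f_{<J}=0\}$, which is a symmetric class. Then $\mathcal B_J(f)=f_{<J}+\mathcal T_J(\|f_{\ge J}\|_B)$. So (2.8) gives, uniformly over $f$ in any fixed Besov ball,
$$\mathrm{MISE}(\hat f,f)\le(1+\eta)\big[R_n(\mathcal T_J(\|f_{\ge J}\|_B))+\varepsilon^22^J\big]+C/n.\tag{4.11}$$

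The second consequence is the classical rate, uniformly over bounded $\rho$ with $n\rho^2\ge1$:
$$R_n(B(\rho))\asymp n^{-1}(n\rho^2)^{1/(2\alpha+1)}.\tag{4.12}$$
For the upper bound, note that $\theta_{j(i)}\le C\rho2^{-j(\alpha+1/2)}(m_j/i)^{1/p}$ on $B(\rho)$. Since $\min(y,y')\le y^ty'^{1-t}$, level $j$ contributes at most $Cn^{-1}2^j(n\rho^22^{-j(2\alpha+1)})^t$ to (2.2) for any fixed $t\in[0,1/2)$. Use $t=0$ while $2^{j(2\alpha+1)}\le n\rho^2$, and $t\in(1/(2\alpha+1),1/2)$ afterwards. Then apply (2.7). For the lower bound, apply (2.3) to a function with equal coefficients of order $\varepsilon$ on one level with $2^{j(2\alpha+1)}\asymp n\rho^2$.

*Proof of Theorem 3.1.* Here $\lambda_n\to0$, and $J<J_n$ for large $n$. Put $\mathcal T=\mathcal T_J(\lambda_n^{1/2})$, so that $R_n(\mathcal B_J(f_0))=R_n(\mathcal T)$. The upper bound in (3.1) follows from (4.12). The lower bound follows from (2.3) with equal coefficients on level $J$. The upper bound in (3.2) is (4.11).

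For the lower bound in (3.2), choose $f\in\mathcal T$ with $\mathrm{MISE}(\hat f,f)\ge R_n(\mathcal T)-1/n$. Apply Lemma 4.3 with no frozen levels. It gives $h$ with $f+h\in\mathcal T$ and $(1+\eta)b(h,\varepsilon_1)\ge R_n(\mathcal T)-C/n$. In particular, $h_{<J}=0$.

Let $h'$ be independent of $h$ and supported on the levels $j<J$. Let its $2^J$ coefficients be independent and distributed as in (P2) with $L=\varepsilon\lambda_n^{-1/4}$. Then $\|h'\|_B\le CL2^{J(\alpha+1/2)}\le C\lambda_n^{1/4}$. So $f_0+h'\in\mathcal N_n$ for large $n$, and $(f_0)_{<J}+f+h+h'\in\mathcal B^*$. Lemma 4.2(i) and (P2) give
$$R_n(\mathcal B^*)\ge\frac{R_n(\mathcal T)-C/n}{1+\eta}+(1-o(1))\varepsilon^22^J.$$
Let $n\to\infty$ and then $\eta\to0$. The theorem is proved.

*Proof of Theorem 3.2.* Write $\delta=\delta_n$. On level $j$ we have $\|f^j\|_u\le C2^{j(1/2-1/u)}\|\theta_j\|_u\le C2^{-j\gamma}\|f^j\|_B$. Hence
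$$\|f_{\ge J}\|_u\le C2^{-J\gamma}\|f_{\ge J}\|_B.\tag{4.13}$$
By (3.4) and (4.12) we can choose $J\to\infty$ such that
$$2^J/n=o(R_n(B(\rho))),\qquad\rho2^{-J\gamma}=o(\delta).\tag{4.14}$$

The infimum in (3.3) is convex in $\delta$. So $\rho(\cdot)^q$ is concave and nonnegative, and $\rho(\lambda\delta)^q\le\lambda\rho^q$ for $\lambda\ge1$. Let $f\in\mathcal U$ and $t=\|f_{\ge J}\|_B$. By (4.13), $f_{<J}$ is within $\delta+Ct2^{-J\gamma}$ of $f_0$. Therefore
$$t^q\le Q^q-\|f_{<J}\|_B^q\le\rho(\delta+Ct2^{-J\gamma})^q\le\rho^q\,[1+o(1)\,t/\rho].$$
As $q\ge1$, it follows that, uniformly over $\mathcal U$,
$$\|f_{\ge J}\|_B\le(1+o(1))\rho.\tag{4.15}$$
Now (4.11), (4.1) and (4.14) give $\sup_{\mathcal U}\mathrm{MISE}(\hat f,f)\le(1+o(1))R_n(B(\rho))$.

For the converse put $\rho'=(1-1/n)\rho$. Choose $g$ with $\|g-f_0\|_u\le\delta$ and $\|g\|_B^q\le Q^q-\rho'^q$. Then $g\in\mathcal U$, so (4.15) applies to $g$. By (4.13), (4.14) and convexity,
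$$g_{<J}+\mathcal T_J(\rho')\subset\mathcal U(f_0,(1+o(1))\delta)\subset f_0+(1+o(1))(\mathcal U-f_0).$$
Thus $R_n(\mathcal T_J(\rho'))\le(1+o(1))R_n(\mathcal U)$ by (4.1). Applying (4.11) on $B(\rho')$, together with (4.1) and (4.14), gives $R_n(B(\rho))\le(1+o(1))R_n(\mathcal T_J(\rho'))$. The theorem is proved.

*Proof of Theorem 3.3.* (i) For $\mu,\nu$ as in (3.6), put $c_j=\mu a_j^2+\nu$ and $g_j=\nu\theta_j(f_0)/c_j$. Completing the square gives
$$\mu\|f\|_B^2+\nu\|f-f_0\|^2=\sum_jc_j\|\theta_j-g_j\|^2+\sum_j\frac{\mu\nu a_j^2}{c_j}\|\theta_j(f_0)\|^2.\tag{4.16}$$
Estimate $\theta_j$ by $g_j+(1-\sqrt{c_j})_+(X_j-g_j)$ for $j<J_n$, and by zero otherwise. If $\Delta=0$, the squared bias on $V$ is at most $\sum c_j\|\theta_j-g_j\|^2$, and the variance is at most the last term in (3.6). By (4.16), the risk on $V$ for $f\in\mathcal U$ is then at most the expression in braces in (3.6). By Lemma 4.2(ii), $\Delta$ and the omitted levels add $o(n^{-1/2})$ to the square root of the risk. Hence $R_n(\mathcal U)\le(1+\eta)P_n+C/n$.

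For the lower bound put $\phi_j(y)=m_j\varepsilon^2y/(m_j\varepsilon^2+y)$. Consider maximizing $\sum\phi_j(y_j)$ over functions $g$ with $\|g\|_B<\infty$ and finitely supported sequences $y_j\ge0$, subject to
$$\|g\|_B^2+\sum_ja_j^2y_j\le Q^2,\qquad\|g-f_0\|^2+\sum_jy_j\le\delta^2.\tag{4.17}$$
The objective is concave and bounded by $\delta^2$, and the constraints are convex. They hold strictly at $y=0$, $g=(1-t)f_0$ for small $t>0$. By Lagrange duality (Luenberger 1969, Section 8.6), the supremum equals the infimum over $\mu,\nu\ge0$ of the maximized Lagrangian. Identity (4.16) and $\sup_{y\ge0}[\phi_j(y)-c_jy]=m_j\varepsilon^2(1-\sqrt{c_j})_+^2$ show that this value is $P_n$.

Take $(g,y)$ satisfying (4.17). For $j<J_n$, choose a subspace of $\mathbb R^{m_j}$ of dimension $m_j-2$ orthogonal to $\theta_j(g)$ and $\theta_j(f_0)$. Let the $\theta_j(h)$ be independent and uniform on the spheres of radii $\sqrt{y_j}$ in these subspaces. Then $g+h\in\mathcal U$ by (4.17). Lemma 4.2(i) and (P4) give
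$$R_n(\mathcal U)\ge(1+\omega)^{-2}\sum_{j<J_n}(1-3/m_j)\phi_j(y_j).$$
The levels with $3/m_j>\eta/2$ contribute at most $C/n$ to $\sum\phi_j(y_j)$. The levels $j\ge J_n$ contribute at most $Q^2N^{-2\alpha}=o(1/n)$. So $R_n(\mathcal U)\ge(1-\eta)P_n-C/n$.

(ii) Let $r_n=R_n(B(Q))\asymp n^{-2\alpha/(2\alpha+1)}$. Note that $\mathcal U(0,Q)=B(Q)$. In $P_n(0,Q)$, replacing $(\mu,\nu)$ by $(\mu+\nu,0)$ does not increase the expression in braces. So by (i) there is $\mu=\mu_n>0$ with
$$\mu Q^2+\varepsilon^2\sum_jm_j(1-\sqrt{\mu}\,a_j)_+^2=(1+o(1))r_n.$$
In particular $\mu\le Cr_n$, and hence $\varepsilon^2\mu^{-1/(2\alpha)}\ge cr_n$.

Keep this $\mu$, fix a small $\nu>0$, and put $t_j=\mu a_j^2$. For large $n$, at least $c\log(1/\nu)$ levels $j\ge j_0$ satisfy $\nu\le t_j\le1/8$. For each of them, since $m_j=(t_j/\mu)^{1/(2\alpha)}$ and $\alpha\ge1$,
$$\varepsilon^2m_j\big[(1-\sqrt{t_j})^2-(1-\sqrt{t_j+\nu})^2\big]\ge\frac{\varepsilon^2m_j\nu}{3\sqrt{t_j}}\ge\frac\nu3\,\varepsilon^2\mu^{-1/(2\alpha)}\ge c\nu r_n.$$
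The terms of the other levels do not increase when $\nu$ is introduced. Dropping the negative term in (3.6), we get for every pivot
$$P_n(f_0,\delta_n)\le r_n\big[1+o(1)+a\nu-c\nu\log(1/\nu)\big],$$
where $c$ does not depend on $\nu$. Choose $\nu$ with $c\log(1/\nu)>2a$. By (i), there is $c_a>0$ such that $R_n(\mathcal U(f_0,\delta_n))\le(1-2c_a)r_n$ for all pivots and all large $n$.

Any estimator has MISE at least $(1-c_a)r_n$ at some point of $B(Q)$. Taking that point as the pivot proves (ii). The theorem is proved.

## 5. Conclusion

For Besov balls with $p,q\ge1$ and $\alpha>\max(1/2,1/p)$, one data-driven estimator is asymptotically minimax, with the exact constant, on every $L_2$-neighborhood whose risk is of larger order than $1/n$ and of smaller order than the squared radius. The last restriction cannot be removed, as the case $p=q=2$, $\alpha\ge1$ shows. For the class of Efromovich and Smirnova with $q<\infty$, their rate is attained for all $p\ge1$, and the price of an unknown pivot is $\sigma^22^J/n$.

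Two questions remain open. When the risk is comparable with the squared radius, we have the exact constant only for $p=q=2$, and otherwise only the order. The proofs also use convexity, so they do not cover $p<1$ or $q<1$.
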